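# Limiting subdifferentials of continuous Sobolev functions and the Newton–Leibniz formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the integral of the weak gradient $\nabla f$ must belong to the Aumann integral of the limiting subdifferential $\partial f$. Here $f$ ranges over the functions on $\mathbb R^n$, $n\ge2$, that locally have a given concave modulus of continuity and a gradient in a given doubling Orlicz class. The necessary and sufficient condition is the divergence of an integral of Wiener type, built from a capacity in dimension $n-1$. If it diverges, then $\nabla f(x)\in\partial f(x)$ almost everywhere, and the Aumann integral over a bounded measurable set is a singleton exactly when $f$ is strictly differentiable almost everywhere on that set. If it converges, then the class contains a function with $\partial f=\emptyset$ almost everywhere and a nonconstant function with $\partial f=\{0\}$ almost everywhere. For instance, the inclusion holds for all Hölder continuous functions in $W^{1,n-1}$ when $n=3$, but not when $n\ge4$.

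*Keywords:* Limiting subdifferential; Aumann integral; Sobolev function; Modulus of continuity; Capacity

## 1. Introduction

The limiting subdifferential of Mordukhovich [12] is defined for every continuous function, and one may ask whether it can replace the derivative in the fundamental theorem of calculus. Chieu [4] computed it for indefinite integrals of bounded functions and of certain unbounded ones. The same paper evaluates the Aumann integral of $\partial f$ for Lipschitz $f$ and deduces that a Lipschitz function $F$ on $[a,b]$ satisfies

$$F(b)-F(a)\in\int_a^b\partial F(x)\,dx. \tag{1.1}$$

The right-hand side is a singleton exactly when $F$ is strictly differentiable almost everywhere. The Clarke subdifferential is treated in [5].

In several variables, Sobolev functions take the place of indefinite integrals, and (1.1) becomes

$$\int_\Omega\nabla f(x)\,dx\in\int_\Omega\partial f(x)\,dx, \tag{1.2}$$

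where $\nabla f$ is the weak gradient. For a smooth bounded domain $\Omega$, the left-hand side is the boundary integral of $f$ times the outer normal. We ask which continuous Sobolev functions satisfy (1.2).

If $f\in W^{1,p}$ with $p>n$, then $f$ is differentiable almost everywhere [3], and (1.2) is immediate. For $p<n$ the Fréchet subdifferential may be empty almost everywhere (Example 3.3), and it is not even clear that the right-hand side of (1.2) is nonempty. Rifford [14, Section 2.4] proved that $\partial f\neq\emptyset$ almost everywhere for continuous functions of one variable and left the case of several variables open.

The answer depends jointly on the integrability of the gradient and on the modulus of continuity. Let $n\ge2$, let $A$ be a doubling Young function, such as $A(t)=t^p$, and let $\omega$ be a concave modulus. We prove that (1.2) holds for all bounded measurable $\Omega$ and all $f$ that locally have modulus $O(\omega)$ and $A(|\nabla f|)\in L^1$ if and only if

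$$\int_0^1\kappa\Big(\frac{\omega^{-1}(r)}{r}\Big)\frac{dr}{r}=\infty. \tag{1.3}$$

Here $\kappa(s)$ is the radial $A$-capacity of a ball of radius $s$ in the unit ball of $\mathbb R^{n-1}$ (Definition 2.4). Condition (1.3) always holds for $n=2$. For $n\ge3$ it gives the following thresholds.

| Gradient | Continuity of $f$ | (1.2) holds for all such $f$ iff |
|---|---|---|
| $L^p$ | continuous | $p>n-1$ |
| $L^{n-1}\log^aL$, $a\ge0$ | continuous | $a>n-2$ |
| $L^{n-1}\log^aL$, $a\ge0$ | $\alpha$-Hölder, $0<\alpha<1$ | $a\ge n-3$ |
| $L^p$, $1\le p<n-1$ | modulus $t\log^b(1/t)$, $b>0$ | $b\le1/(n-1-p)$ |

Our positive results come from spheres on which $f$ is uniformly close to its first-order expansion. For $p>n-1$ this device is classical; see Väisälä [15], Goffman and Ziemer [10], and, for the Lorentz endpoint, Onninen [13]. Those arguments use the Sobolev embedding in dimension $n-1$, which is unavailable when $\kappa(0+)=0$. We instead add up the energy of bad spheres over all scales, using Maz'ya's truncation method [11].

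The counterexamples exploit the small capacity of thin tubes, an idea familiar from constructions in $W^{1,n-1}$ such as [8]. A limiting subdifferential sees every nearby point, so we must also control the subgradients inside the tubes. We do this by arranging the tubes in trees along which the function descends steeply.

Section 2 fixes the notation and collects the tools. Section 3 describes $\partial f$ almost everywhere under (1.3) and constructs the counterexamples when (1.3) fails. Section 4 treats the Aumann integral and extends Theorem 4.1 and Corollary 4.1 of [4] beyond Lipschitz functions.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $m$ for Lebesgue measure, and $d(x,S)$ for the distance from $x$ to $S$. Open balls and spheres are denoted by $B(x,\rho)$ and $S(x,\rho)$. We put $t^+=\max\{t,0\}$ and $Q=(0,1)^n$. The set $U\subset\mathbb R^n$ is open, and $n\ge2$ except in Remark 4.1. The positive constants $c,C$ may change from line to line.

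**Definition 2.1.** (See [12].) Let $f:U\to\mathbb R$ be continuous. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of all $\xi$ such that
$$f(y)\ge f(x)+\langle\xi,y-x\rangle+o(|y-x|)\quad\text{as }y\to x.$$
The *limiting subdifferential* $\partial f(x)$ consists of all limits of sequences $\xi_k\in\hat\partial f(x_k)$ with $x_k\to x$.

The graph of $\partial f$ is closed. Adding a $C^1$ function to $f$ translates both subdifferentials by its gradient. The next statement is the standard stability property from the theory of viscosity solutions.

**Theorem 2.1.** (See [7].) *Let continuous functions $f_k$ converge uniformly to $f$ near $x$, and let $\xi\in\hat\partial f(x)$. Then there are $x_k\to x$ and $\xi_k\to\xi$ with $\xi_k\in\hat\partial f_k(x_k)$ for all large $k$.*

For $f$ Lipschitz near $x$, the Clarke directional derivative [6] is
$$f^0(x;v)=\limsup_{y\to x,\ t\to0^+}\frac{f(y+tv)-f(y)}t.$$

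**Theorem 2.2.** (See [12].) *If $f$ is Lipschitz near $x$, then $f^0(x;v)=\max\{\langle\xi,v\rangle\mid\xi\in\partial f(x)\}$ for all $v$.*

**Definition 2.2.** (See [2].) The *Aumann integral* $\int_\Omega G\,dx$ of $G:\Omega\rightrightarrows\mathbb R^n$ is the set of all vectors $\int_\Omega\xi\,dx$, where $\xi$ is integrable and $\xi(x)\in G(x)$ a.e.

**Theorem 2.3.** (See [1, Chapter 8] and [2].) *Let $\Omega\subset\mathbb R^n$ be a Borel set, and let $G:\Omega\rightrightarrows\mathbb R^n$ have a Borel graph and nonempty closed values. Then $G$ has a Lebesgue measurable selection. If $G$ is also bounded by an integrable function, then $\int_\Omega G\,dx$ is compact and convex, with support function $v\mapsto\int_\Omega\max_{\xi\in G(x)}\langle\xi,v\rangle\,dx$.*

A *doubling Young function* is a convex function $A:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $A(2t)\le CA(t)$. There is then $\gamma>0$ with
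$$A(Nt)\le N^\gamma A(t)\qquad(N\ge2,\ t\ge0). \tag{2.1}$$
In particular, the Luxemburg norm $\|v\|_A=\inf\{\tau>0\mid\int A(|v|/\tau)\,dx\le1\}$ tends to zero when $\int A(|v|)\,dx$ does.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. It satisfies
$$\omega(t)\ge\omega(w)\min\{1,t/w\}\qquad(t\ge0,\ w>0), \tag{2.2}$$
and $\theta(r):=\omega^{-1}(r)/r$ is nondecreasing. We fix $A$ and $\omega$ from now on.

**Definition 2.3.** The class $X(U)$ consists of all continuous $f\in W^{1,1}_{\rm loc}(U)$ such that, for every closed ball $V\subset U$,
$$\int_VA(|\nabla f|)\,dx<\infty\qquad\text{and}\qquad\sup_{x,y\in V,\ x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}<\infty.$$

We always take a Borel representative of $\nabla f$.

**Theorem 2.4.** (See [9, Section 6.6].) *Let $f\in W^{1,1}_{\rm loc}(U)$, let $V$ be a ball with closure in $U$, and let $\varepsilon>0$. There is $g\in C^1(\mathbb R^n)$ such that $f=g$ and $\nabla f=\nabla g$ on $V$ outside a set of measure less than $\varepsilon$.*

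**Definition 2.4.** For $0<s\le1/4$, put
$$\kappa(s)=\inf\int_s^1A(|\varphi'(t)|)\,t^{n-2}\,dt,$$
where the infimum is over absolutely continuous $\varphi$ with $\varphi(s)=0$ and $\varphi(1)=1$. For $s>1/4$, put $\kappa(s)=\kappa(1/4)$.

**Lemma 2.1.**

(i) *The function $\kappa$ is nondecreasing and satisfies $\kappa(2s)\le C\kappa(s)$. For $s\le1/4$ one has $\kappa(s)\ge A(1)s^{n-2}$.*

(ii) *For each $0<s\le1/4$ there are $R_s\in(0,1)$ and a nondecreasing, piecewise affine, $(4/s)$-Lipschitz function $\varphi_s$ on $[0,\infty)$ such that $\varphi_s(0)=0$, $\varphi_s=1$ on $[R_s,\infty)$, and*
$$R_s^{n-2}+\int_0^1A(\varphi_s'(t))\,t^{n-2}\,dt\le C\kappa(s).$$

**Proof.** If $\varphi$ increases by $\delta$ over an interval $J$ of length $|J|\le1$, then convexity gives
$$\int_JA(|\varphi'|)\,dt\ge|J|A(\delta/|J|)\ge A(\delta). \tag{2.3}$$

(i) The lower bound follows from (2.3). Monotonicity follows by extending admissible functions by zero. For $s\le1/8$, compose a function admissible for $s$ with the homeomorphism of $[0,1]$ that has slope $1/2$ on $[0,1/2]$ and slope $3/2$ on $[1/2,1]$. The result is admissible for $2s$, and its integral is larger by at most a constant factor. For $s>1/8$, use $\kappa(2s)=\kappa(1/4)\le C\kappa(1/8)$.

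(ii) Take an admissible $\varphi$ with integral at most $2\kappa(s)$, and extend it by zero to $[0,s]$. Replacing it by $\min\{1,\int_0^t|\varphi'|\}$, we may assume it is nondecreasing. Let $\tilde\varphi$ be its piecewise affine interpolant at the points $2^{-j}$, $j\ge0$, extended by $1$ for $t>1$. Then $\tilde\varphi$ vanishes on $[0,s/2]$ and is $(2/s)$-Lipschitz. The first inequality in (2.3), applied on each dyadic interval, gives
$$\int_0^1A(\tilde\varphi')\,t^{n-2}\,dt\le2^{n-1}\kappa(s).$$
Choose $R_s$ with $\tilde\varphi(R_s)=1/2$. By (2.3) on $[R_s,1]$, we have $R_s^{n-2}A(1/2)\le2^{n-1}\kappa(s)$. Thus $\varphi_s=\min\{2\tilde\varphi,1\}$ has the required properties. □

Since $\kappa\circ\theta$ is nondecreasing, (1.3) is equivalent to
$$\sum_{k\ge1}\kappa(\theta(2^{-k}))=\infty. \tag{2.4}$$

## 3. Limiting subdifferential of a continuous Sobolev function

For $f\in X(U)$, put
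$$\lambda_f(x)=\limsup_{y,z\to x,\ y\ne z}\frac{|f(y)-f(z)-\langle\nabla f(x),y-z\rangle|}{|y-z|}\in[0,\infty].$$
Thus $\lambda_f(x)<\infty$ means that $f$ is Lipschitz near $x$, and $\lambda_f(x)=0$ means that $f$ is strictly differentiable at $x$ with derivative $\nabla f(x)$. With an independent vector $q$ in place of $\nabla f(x)$, this expression is upper semicontinuous in $(x,q)$. Hence $\lambda_f$ is Borel.

**Theorem 3.1.** *Assume* (1.3), *and let $f\in X(U)$. Then, for almost every $x\in U$,*
$$\big\{|\xi-\nabla f(x)|\ \big|\ \xi\in\partial f(x)\big\}=[0,\lambda_f(x)]\cap\mathbb R. \tag{3.1}$$
*In particular, $\nabla f(x)\in\partial f(x)$ almost everywhere.*

The proof uses two lemmas.

**Lemma 3.1.** *There is $\beta=\beta(n)>0$ with the following property. Let $v$ be a continuous $W^{1,1}$ function on the unit sphere $S$. Suppose that $v=1$ on a cap of geodesic radius $s\in(0,1/4]$ and that $\{v\ne0\}$ has area at most $\beta$. Then $\int_SA(|\nabla v|)\ge c\kappa(s)$.*

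**Proof.** Use geodesic polar coordinates $(t,\zeta)\in(0,\pi)\times S^{n-2}$ about the centre of the cap. The area element is $\sin^{n-2}t\,dt\,d\zeta$, where $d\zeta$ is counting measure if $n=2$. Let $2\beta$ be the area of the band $1/4\le t\le1$.

For at least half of the directions $\zeta$, the function $v(\cdot,\zeta)$ has a zero $t_0\in[1/4,1]$. For almost every such $\zeta$, the function equal to $1-v(\cdot,\zeta)$ on $[s,t_0]$ and to $1$ on $[t_0,1]$ is admissible in Definition 2.4. Integrate in $\zeta$ and use $\sin t\ge t/2$ on $[0,1]$. □

**Lemma 3.2.** *Assume* (1.3), *and let $f\in X(U)$. Then, for almost every $x\in U$,*
$$\liminf_{\rho\to0^+}\frac1\rho\max_{y\in S(x,\rho)}|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|=0. \tag{3.2}$$

**Proof.** Take an open ball $V$ and a function $g$ as in Theorem 2.4. Let $E$ be the set of points of $V$ where $f=g$ and $\nabla f=\nabla g$. It suffices to prove (3.2) a.e. on $E$. For $x\in E$, it is equivalent to
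$$\liminf_{\rho\to0^+}\rho^{-1}\max_{S(x,\rho)}|f-g|=0.$$

Suppose this fails on a set that is not null. Let $\eta>0$ be a small dimensional constant. By the Lebesgue density theorem, there are $\delta,\rho_0>0$ and a set $F\subset E$ of outer measure $m^*(F)>0$ such that $u=|f-g|/\delta$ satisfies
$$\overline B(x,\rho)\subset V,\qquad\max_{S(x,\rho)}u\ge\rho,\qquad m(B(x,\rho)\setminus E)\le\eta\rho^n \tag{3.3}$$
for all $x\in F$ and $0<\rho\le\rho_0$. We have $\int_VA(|\nabla u|)\,dx<\infty$. By (2.2), we also have $|u(y)-u(z)|\le L\omega(|y-z|)$ on $V$ for some $L$. Enlarge $L$ so that $\omega^{-1}(r/L)\le r$ for $r\le\rho_0$.

Fix $0<r\le\rho_0/4$, and put
$$u_r=\min\{(u-r)^+,r\},\qquad s=\frac{\omega^{-1}(r/L)}{4r}=\frac{\theta(r/L)}{4L}\le\frac14.$$
For $x\in F$ and $\rho\in[3r,4r]$, consider $v(\sigma)=u_r(x+\rho\sigma)/r$ on the unit sphere. By (3.3), $u\ge3r$ at some point of $S(x,\rho)$. Hence $u\ge2r$ on the part of that sphere within distance $4rs$ of this point. Therefore $v=1$ on a cap of radius $s$.

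Also, $u_r=0$ on $E$. If $\eta$ is small enough, then (3.3) and Fubini's theorem show that $\{v\ne0\}$ has area at most $\beta$ for a set of $\rho\in[3r,4r]$ of length at least $r/2$. For almost every $\rho$, the function $v$ belongs to $W^{1,1}$ and $|\nabla v(\sigma)|\le4|\nabla u_r(x+\rho\sigma)|$. Lemma 3.1 and (2.1) now give
$$\int_{B(x,4r)}A(|\nabla u_r|)\,dy\ge c\,r^n\kappa(s).$$

A maximal $8r$-separated subset of $F$ has at least $c\,m^*(F)r^{-n}$ points, and the balls of radius $4r$ about them are disjoint. Since $\nabla u_r=\mathbf 1_{\{r<u<2r\}}\nabla u$ a.e., we obtain
$$\int_{V\cap\{r<u<2r\}}A(|\nabla u|)\,dy\ge c\,m^*(F)\,\kappa\Big(\frac{\theta(r/L)}{4L}\Big).$$
Sum this over $r=L2^{-k}$ for all large $k$. The sets on the left are disjoint, so the left-hand sum is finite. The right-hand sum is infinite by (2.4) and Lemma 2.1(i). This is a contradiction. □

**Proof of Theorem 3.1.** Let $x$ satisfy (3.2). After a translation and subtraction of an affine function, we have $x=0$, $f(0)=0$ and $\nabla f(0)=0$. The inclusion "$\subset$" in (3.1) holds because subgradients are bounded by any local Lipschitz constant.

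Given $\varepsilon>0$, choose $\rho<\varepsilon$ with $\overline B(0,\rho)\subset U$ and $|f|<\varepsilon\rho$ on $S(0,\rho)$. The function $f(w)+\varepsilon|w|^2/\rho$ is positive on this sphere and vanishes at $0$. It therefore has a minimizer $w$ in $B(0,\rho)$, and $-2\varepsilon w/\rho\in\hat\partial f(w)$. Letting $\varepsilon\to0$ gives $0\in\partial f(0)$.

Now let $0<t<\lambda_f(0)$. We adapt the usual proof of the subdifferential criterion for Lipschitz continuity (see, e.g., [14, Proposition 2.4]). Choose an arbitrarily small $\rho$ with $|f|\le t\rho/2$ on $S(0,\rho)$. Then choose $y,z\in B(0,\rho)$ such that
$$f(z)+t|z-y|<f(y),\qquad|f(y)|+t|y|<t\rho/2.$$
The function $f(w)+t|w-y|$ exceeds $f(y)$ on $S(0,\rho)$ and is less than $f(y)$ at $z$. Its minimum over $\overline B(0,\rho)$ is therefore attained at an interior point $w\ne y$. Hence $\hat\partial f(w)$ contains a vector of norm $t$.

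Letting $\rho\to0$, we find a vector of norm $t$ in $\partial f(0)$. If $\lambda_f(0)<\infty$, the endpoint is attained because $\partial f(0)$ is compact. □

The next theorem shows that (1.3) cannot be weakened.

**Theorem 3.2.** *Suppose that* (1.3) *fails. Then there are $f,g\in X(\mathbb R^n)$, both equal to $x_n$ on the boundary of $Q$, such that*
$$\partial f(x)=\emptyset\quad\text{and}\quad\partial g(x)=\{0\}\qquad\text{for almost every }x\in\mathbb R^n.$$

We first construct a perturbation that empties the subdifferential on half of a cube. For compactly supported $u\in X(\mathbb R^n)$, write
$$\|u\|_*=\sup|u|+\sup_{x\ne y}\frac{|u(x)-u(y)|}{\omega(|x-y|)}+\|\nabla u\|_A.$$

**Lemma 3.3.** *Suppose that* (1.3) *fails, and let $0<\varepsilon<1$. There are a nonnegative $u\in X(\mathbb R^n)$ with compact support in $Q$ and $\|u\|_*<\varepsilon$, and an open dense set $H\subset Q$ with $m(H)\le1/2$, such that:*

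(a) *$u$ is $C^1$ on $H$, and $\partial(-u)(x)=\emptyset$ for almost every $x\in Q\setminus H$;*

(b) *for every $y$, each $\eta\in\hat\partial(-u)(y)$ satisfies $|\eta|\ge3$ or $|\eta_n|\le\varepsilon$;*

(c) *there is $z_0\in Q\setminus H$ with $u(x)\ge u(z_0)+3|x-z_0|$ for all $x$ near $z_0$.*

**Proof.** *Step 1. Parameters.* Since the series in (2.4) converges, Lemma 2.1(i) gives $n\ge3$ and $\theta(0+)=0$. Put $r_k=2^{-k}$. For each fixed $j$, the series $\sum_k\kappa(j^2\theta(j^2r_k))$ also converges. We can therefore choose $k_2<k_3<\cdots$ with $k_j\ge j$ such that
$$j^2\theta(j^2r_{k_j})\le\frac14,\qquad\sum_{k\ge k_j}j^\gamma\kappa\big(j^2\theta(j^2r_k)\big)\le2^{-j}.$$
For $k_j\le k<k_{j+1}$, put
$$M_k=j,\qquad s_k=M_k^2\,\theta(M_k^2r_k),\qquad h_k=8\sqrt n\,M_kr_k.$$
Then $M_k$ is nondecreasing, tends to infinity, and satisfies $M_k\le k$ and $M_{k+1}\le\frac32M_k$. Moreover, $s_k\le1/4$ and
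$$h_{k+1}\le\tfrac34h_k,\qquad\omega(s_kr_k)=M_k^2r_k,\qquad\sum_kM_k^\gamma\kappa(s_k)<\infty. \tag{3.4}$$
Write $\varphi_k,R_k$ for $\varphi_{s_k},R_{s_k}$ from Lemma 2.1(ii). Since $n\ge3$, we have $R_k\to0$.

*Step 2. Definition of $u$.* Fix a cube $P=[\sigma,1-\sigma]^n$ with $\sigma>0$ dyadic and $m(P)\ge3/4$. Let $\ell$ be a large integer, and put $\Lambda_k=P\cap r_k\mathbb Z^n$ for $k\ge\ell$.

For $k>\ell$ and $a\in\Lambda_k$, obtain $a'\in\Lambda_{k-1}$ by rounding the coordinates of $a$ down to multiples of $r_{k-1}$. Then $|a-a'|\le\sqrt n\,r_k$. Define the functions *of level $k$* by
$$\psi_{k,a}(x)=h_k-M_k|x-a'|-h_k\varphi_k\big(d(x,[a,a'])/r_k\big).$$

Let $\Gamma=\Lambda_\ell+\mathbb Re_n$. Let $W\subset\Lambda_\ell$ be the vertex set of one grid cube of side $r_\ell$ in $P$, and let $z_0$ be its centre. Define two functions of level $\ell$ by
$$\begin{aligned}
\psi^0(x)&=h_\ell-\varepsilon\,d(x_n,[\sigma,1-\sigma])-h_\ell\varphi_\ell\big(d(x,\Gamma)/r_\ell\big),\\
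\psi^1(x)&=\tfrac78h_\ell-M_\ell\,d(x,W).
\end{aligned}$$
Let $\Psi$ be the family of all these functions, and set
$$u=\sup_{\psi\in\Psi}\psi^+.$$

Each level $k$ contains finitely many functions, all bounded above by $h_k$. Thus $u$ is the uniform limit of the maxima over finitely many levels, and the supremum is attained wherever $u>0$. For large $\ell$, the support of $u$ is a compact subset of $Q$. Since $\psi_{k,a}(a)\ge\frac78h_k$, we have
$$u\ge\tfrac78h_k>h_{k+1}\ \text{ on }\Lambda_k\quad(k\ge\ell),\qquad u=h_\ell\ \text{ on }\Lambda_\ell. \tag{3.5}$$

*Step 3. Size of $u$.* A function $\psi$ of level $k$ has Lipschitz constant at most $5h_k/(s_kr_k)$. By (2.2) and (3.4),
$$|\psi^+(x)-\psi^+(y)|\le5h_k\min\Big\{1,\frac{|x-y|}{s_kr_k}\Big\}\le\frac{40\sqrt n}{M_k}\,\omega(|x-y|).$$
The same bound, with $M_\ell$ in place of $M_k$, holds for $u$.

For a possibly degenerate segment $J$ of length at most $\sqrt n\,r$ and a Borel function $\Phi\ge0$ vanishing on $(1,\infty)$, one has
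$$\int\Phi(d(x,J)/r)\,dx\le Cr^n\int_0^1\Phi(t)\,t^{n-2}\,dt.$$
On $\{\psi_{k,a}>0\}$, the quantity $t=d(x,[a,a'])/r_k$ is less than $R_k$, and $|\nabla\psi_{k,a}|\le M_k(1+8\sqrt n\,\varphi_k'(t))$ a.e. Hence (2.1) and Lemma 2.1(ii) give
$$\int_{\{\psi_{k,a}>0\}}\big(1+A(|\nabla\psi_{k,a}|)\big)\,dx\le C\,r_k^nM_k^\gamma\kappa(s_k).$$

The set $\Lambda_k$ has at most $r_k^{-n}$ points. The same calculation applies to $\psi^0$, because $\Gamma\cap\overline Q$ is a union of at most $r_\ell^{-n}$ segments of length $r_\ell$. The function $\psi^1$ is $M_\ell$-Lipschitz and is positive only within distance $7\sqrt n\,r_\ell$ of $W$. Therefore
$$\sum_{\psi\in\Psi}\int_{\{\psi>0\}}\big(1+A(|\nabla\psi|)\big)\,dx\le C\ell^\gamma r_\ell^n+C\sum_{k\ge\ell}M_k^\gamma\kappa(s_k). \tag{3.6}$$
The right-hand side tends to $0$ as $\ell\to\infty$.

The gradients of all finite maxima are dominated by the integrable function $A^{-1}\big(\sum_\psi A(|\nabla\psi^+|)\big)$. Their uniform limit $u$ is thus in $W^{1,1}$, with the same gradient bound. We now fix $\ell$ so large that
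$$\|u\|_*<\varepsilon,\qquad m(\{u>0\})\le\tfrac14,\qquad M_\ell\ge6\sqrt n,\qquad R_\ell<\tfrac12.$$

*Step 4. Fréchet subgradients.* Let $\eta\in\hat\partial(-u)(y)$, so that
$$u(x)\le u(y)-\langle\eta,x-y\rangle+o(|x-y|). \tag{3.7}$$
At least one of the following cases occurs.

1. $u(y)=\psi_{k,a}(y)>0$. Then $y\ne a'$, since $u(a')>h_k$ by (3.5). Moving from $y$ towards $a'$ does not increase the distance to $[a,a']$. It therefore increases $\psi_{k,a}$ at rate at least $M_k$, and (3.7) gives $|\eta|\ge M_k$.

2. $u(y)=\psi^1(y)>0$. Then $y\notin W$ by (3.5). Moving towards a nearest point of $W$ gives $|\eta|\ge M_\ell$.

3. $u(y)=\psi^0(y)>0$. Then $u(y\pm te_n)\ge u(y)-\varepsilon t$ for $t>0$, so $|\eta_n|\le\varepsilon$.

4. $u(y)=0$. Then $\eta=0$, because $u\ge0$.

This proves (b).

Case 4 is impossible when $y\in P$. Indeed, for every $k>\ell$ there is $a\in\Lambda_k$ with $|a-y|\le\sqrt n\,r_k$, and $u(a)\ge7\sqrt n\,M_kr_k$ by (3.5). This contradicts (3.7).

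*Step 5. Proof of (a) and (c).* Call a continuous function *piecewise analytic* if it is real analytic on an open set of full measure. An analytic function on a connected open set either vanishes identically or has a null zero set. It follows that finite maxima and minima of piecewise analytic functions are piecewise analytic. It also follows that the set where such a function is positive has null boundary. All members of $\Psi$ are piecewise analytic.

The compact set $Z=\{x\in P\mid u(x)=0\}$ has measure at least $1/2$, and it is nowhere dense by (3.5). Near a point where $u>0$, or a point outside $P$, only finitely many members of $\Psi$ contribute to $u$. Thus $u$ is analytic on an open subset $H$ of full measure in $Q\setminus Z$. This set is dense in $Q$, and $m(H)\le1/2$.

Almost every $x\in Z$ lies in the interior of $P$ and outside the closure of each set $\{\psi>0\}$. Fix such an $x$ and any $K>\ell$. On some neighbourhood of $x$ contained in $P$, all functions of level at most $K$ are nonpositive. By Step 4, every Fréchet subgradient of $-u$ there has norm at least $M_K$. Since $M_K\to\infty$, we get $\partial(-u)(x)=\emptyset$. This proves (a).

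Finally, $\psi^1(z_0)=\frac{13}{16}h_\ell>h_{\ell+1}$, whereas $\psi^0(z_0)\le0$ because $d(z_0,\Gamma)\ge r_\ell/2$. So $u=\psi^1$ near $z_0$. For $|z|\le r_\ell/2$,
$$d(z_0+z,W)^2=\sum_{i=1}^n\Big(\frac{r_\ell}2-|z_i|\Big)^2\le\frac{nr_\ell^2}4-\frac{r_\ell|z|}2.$$
Hence $d(z_0+z,W)\le d(z_0,W)-|z|/(2\sqrt n)$, which gives the inequality in (c). That inequality excludes differentiability at $z_0$, so $z_0\notin H$. □

**Proof of Theorem 3.2.** *Step 1. An iteration.* Put $\varepsilon_j=2^{-j-4}$, $f_0(x)=x_n$ and $G_0=Q$. We construct decreasing sequences of functions $f_j\in X(\mathbb R^n)$ and open dense sets $G_j\subset Q$. Write
$$\mu_j(y)=\inf\{|\xi|\mid\xi\in\partial f_j(y)\}\in[0,\infty].$$
This function is lower semicontinuous, because $\partial f_j$ has closed graph. We require the following.

(i) $f_j$ is $C^1$ on $G_j$, $\mu_j=\infty$ a.e. on $Q\setminus G_j$, and $m(G_j)\le(3/4)^j$.

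(ii) $f_{j+1}-f_j$ has compact support in $G_j$, and $\|f_{j+1}-f_j\|_*\le2^{-j}$.

(iii) $\mu_{j+1}\ge(1-3\varepsilon_j)\mu_j$ everywhere.

(iv) Every point of $G_j$ is within $2^{1-j}$ of a strict local maximum point of $f_{j+1}$ lying in $Q\setminus G_{j+1}$.

Suppose $f_j$ and $G_j$ are given. By (iii) for the earlier indices, $\nabla f_j\ne0$ on $G_j$. Consider the closed cubes in $G_j$ of diameter less than $2^{-j}$ with the following property: if $q$ is the gradient of $f_j$ at the centre, then one edge is parallel to $q$, and $|\nabla f_j-q|\le\varepsilon_j|q|$ on the cube.

By Vitali's covering theorem, countably many disjoint cubes of this kind cover almost all of $G_j$. Choose finitely many of them, $Q_i$, so that they cover at least half of $G_j$ in measure and every point of $G_j$ is within $2^{-j}$ of their union. Let $q_i$ be the gradient at the centre of $Q_i$ and $b_i$ its side length. Let $T_i$ be a similarity taking $Q_i$ onto $\overline Q$ and the direction of $q_i$ to that of $e_n$.

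Apply Lemma 3.3 with $\varepsilon\le\varepsilon_j$, and put
$$f_{j+1}=f_j-\sum_i|q_i|\,b_i\;u\circ T_i,\qquad G_{j+1}=\Big(G_j\setminus\bigcup_iQ_i\Big)\cup\bigcup_iT_i^{-1}(H).$$
The cubes are already fixed, so (ii) holds for small $\varepsilon$. Property (i) follows from (a), since $f_j$ is $C^1$ near the cubes and $f_{j+1}=f_j$ near every point outside them. Property (iv) follows from (c), since $|\nabla f_j|<2|q_i|$ on $Q_i$.

To prove (iii), let $y\in Q_i$ and $\xi\in\hat\partial f_{j+1}(y)$. By (b), we have $\xi=\nabla f_j(y)+|q_i|\eta$, where $|\eta|\ge3$ or $|\langle\eta,q_i\rangle|\le\varepsilon_j|q_i|$. In either case,
$$|\xi|\ge(1-2\varepsilon_j)|q_i|\ge(1-3\varepsilon_j)|\nabla f_j(y)|=(1-3\varepsilon_j)\mu_j(y).$$
Outside the cubes, the Fréchet subdifferentials are unchanged. Passing to limits and using the lower semicontinuity of $\mu_j$ gives (iii).

*Step 2. The function $f$.* By (ii), the functions $f_j$ converge uniformly to some $f\in X(\mathbb R^n)$ that equals $x_n$ outside $Q$. By (iii), $\mu_k\ge\mu_j/2$ for all $k\ge j$.

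Theorem 2.1 and the lower semicontinuity of $\mu_j$ give $|\xi|\ge\mu_j(y)/2$ for every $\xi\in\hat\partial f(y)$, and then for every $\xi\in\partial f(y)$. By (i), $\partial f=\emptyset$ a.e. in $Q$.

We also have $f\le f_{j+1}$, with equality outside $G_{j+1}$. By (iv), the strict local maximum points of $f$ are dense in $Q$.

*Step 3. The function $g$.* Let $B_1,B_2,\dots$ be a base of open balls in $Q$. We define disjoint open sets $D_i$ successively. If $B_i$ meets an earlier set, put $D_i=\emptyset$. Otherwise choose a strict local maximum point $z_i\in B_i$, a small ball $B_i'$ about $z_i$ with closure in $B_i$, and a number $c_i$ with
$$\max_{\operatorname{bd}B_i'}f<c_i<f(z_i).$$
Put $D_i=B_i'\cap\{f>c_i\}$, and note that $f=c_i$ on the boundary of $D_i$. The union $D$ of these sets is dense in $Q$. Define $g=c_i$ on $D_i$ and $g=f$ outside $D$.

For any $x,y$, either $g(x)=g(y)$, or both values are taken by $f$ on the segment $[x,y]$. Hence $g$ inherits the modulus of continuity of $f$. The series $f-g=\sum_i(f-c_i)\mathbf 1_{D_i}$ converges in $W^{1,1}$ and has gradient $\mathbf 1_D\nabla f$. Thus $g\in X(\mathbb R^n)$.

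On $D$ we have $\hat\partial g=\{0\}$. At a point $y\notin D$, the relations $g\le f$ and $g(y)=f(y)$ imply $\hat\partial g(y)\subset\hat\partial f(y)$. Consequently,
$$\{0\}\subset\partial g(x)\subset\{0\}\cup\partial f(x)\qquad(x\in Q),$$
and $\partial g=\{0\}$ a.e. in $Q$. Extending $f-x_n$ and $g-x_n$ periodically from $Q$ finishes the proof. □

The first two examples below evaluate (1.3) in the cases listed in the introduction.

**Remark 3.1.** If $\kappa(0+)>0$, then (1.3) holds for every modulus. A continuous function on a closed ball has some modulus, so Theorem 3.1 then applies to all continuous Sobolev functions with $A(|\nabla f|)\in L^1_{\rm loc}$. By Lemma 2.1(i), this covers $n=2$.

If $\kappa(0+)=0$, then (1.3) fails for some modulus. Indeed, choose a positive nondecreasing function $\tau$ on $(0,\infty)$ with $\kappa(\tau(r))\le r$, and define $\omega^{-1}(r)=\int_0^r\tau$. Then $\theta\le\tau$.

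**Example 3.1.** Let $n\ge3$ and $A(t)=t^p$. For $p=1$ and $s\le1/4$ we have $\kappa(s)=s^{n-2}$. For $p>1$, Hölder's inequality and its equality case give
$$\kappa(s)=\Big(\int_s^1t^{-(n-2)/(p-1)}\,dt\Big)^{1-p}.$$
Thus $\kappa(0+)>0$ exactly when $p>n-1$. For $p<n-1$ we have $\kappa(s)\asymp s^{n-1-p}$. If $\omega(t)=t\log^b(1/t)$ near $0$, with $b>0$, then $\theta(r)\asymp\log^{-b}(1/r)$. So, for $p<n-1$, condition (1.3) holds exactly when $b(n-1-p)\le1$.

**Example 3.2.** Let $n\ge3$ and $A(t)=t^{n-1}\log^a(e+t)$ with $a\ge0$. We claim that, for $s\le1/4$,
$$\kappa(s)\asymp I^{2-n},\qquad\text{where}\quad I=\int_0^{\log(1/s)}(1+\tau)^{-a/(n-2)}\,d\tau.$$
Substitute $t=e^{-\tau}$ and $v(\tau)=t|\varphi'(t)|$ in Definition 2.4. Then $\int v\,d\tau\ge1$, and the integral to be minimized becomes
$$\int v^{n-1}\log^a(e+ve^\tau)\,d\tau.$$
The set where $v<e^{-\tau/2}/4$ contributes at most $1/2$ to $\int v$. On its complement the logarithm is at least $c(1+\tau)$, so Hölder's inequality gives the lower bound. The choice $v=(1+\tau)^{-a/(n-2)}/I$ gives the upper bound.

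Hence $\kappa(0+)>0$ exactly when $a>n-2$. For $a<n-2$ we have $\kappa(s)\asymp\log^{a+2-n}(1/s)$. Since $\kappa$ is nondecreasing in $a$, for $\omega(t)=t^\alpha$ with $0<\alpha<1$ condition (1.3) holds exactly when $a\ge n-3$.

**Example 3.3.** Theorem 3.1 has no counterpart for the Fréchet subdifferential. Let $A(t)=t^p$ with $1\le p<n$, and let $\omega$ be any modulus with $\theta(0+)=0$. Choose $\rho_k\le2^{-k}$ so small that $\delta_k=\omega^{-1}(k2^k\rho_k)/\rho_k$ satisfies $k\delta_k^{(n-p)/p}\le2^{-k}$. Put
$$v_k(x)=k\rho_k\Big(1-\frac{d(x,\rho_k\mathbb Z^n)}{\delta_k\rho_k}\Big)^+,\qquad f=-\sum_{k\ge1}v_k.$$
The function $v_k$ has modulus $2^{-k}\omega$, and its gradient has $L^p$ norm at most $C2^{-k}$ on each unit cube. Thus $f\in X(\mathbb R^n)$.

Since $\sum\delta_k^n<\infty$, almost every $x$ satisfies $v_k(x)=0$ for all large $k$. The remaining finitely many terms are Lipschitz. A point $a_k\in\rho_k\mathbb Z^n$ nearest to $x$ therefore satisfies $f(a_k)-f(x)\le(C_x-k)\rho_k$ for large $k$. Hence $\hat\partial f(x)=\emptyset$.

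## 4. The Aumann integral and the Newton–Leibniz formula

Formula (3.1) determines the size of the Aumann integral up to a dimensional constant.

**Theorem 4.1.** *Assume* (1.3). *Let $f\in X(U)$, and let $\Omega$ be a measurable set with compact closure in $U$. Then* (1.2) *holds, and*
$$\frac1n\int_\Omega\lambda_f\,dx\le\operatorname{diam}\int_\Omega\partial f\,dx\le2\int_\Omega\lambda_f\,dx, \tag{4.1}$$
*where infinite values are allowed. In particular,*
$$\int_\Omega\partial f\,dx=\Big\{\int_\Omega\nabla f\,dx\Big\}$$
*if and only if $f$ is strictly differentiable at almost every point of $\Omega$.*

*If the Aumann integral is bounded, then $f$ is Lipschitz near almost every point of $\Omega$, and*
$$\int_\Omega\partial f\,dx=\Big\{\xi\in\mathbb R^n\ \Big|\ \langle\xi,v\rangle\le\int_\Omega f^0(x;v)\,dx\ \text{ for all }v\in\mathbb R^n\Big\}. \tag{4.2}$$

**Proof.** After discarding a null set, we may assume that $\Omega$ is Borel and that (3.1) holds throughout $\Omega$. Then $\nabla f$ is an integrable selection of $\partial f$, which proves (1.2). Every selection $\xi$ satisfies $|\xi-\nabla f|\le\lambda_f$, which gives the upper bound in (4.1).

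Fix $N>0$. By (3.1) and Theorem 2.3, there is a measurable selection $\xi$ of $\partial f$ with
$$|\xi-\nabla f|=\min\{\lambda_f,N\}.$$
It is integrable. For a coordinate $i$, let $\xi^{>}$ equal $\xi$ where $\xi_i>(\nabla f)_i$ and equal $\nabla f$ elsewhere. Define $\xi^{<}$ in the same way using the opposite inequality. Both are integrable selections. Comparing the $i$th coordinates of their integrals gives
$$\operatorname{diam}\int_\Omega\partial f\,dx\ge\int_\Omega|\xi_i-(\nabla f)_i|\,dx.$$
Summing over $i$ and letting $N\to\infty$ proves the lower bound.

The classical and weak gradients agree at almost every point where the former exists. So $\lambda_f=0$ a.e. on $\Omega$ exactly when $f$ is strictly differentiable a.e. on $\Omega$. Together with (4.1), this proves the assertion about equality.

If the Aumann integral is bounded, then $\lambda_f$ is integrable on $\Omega$ by (4.1). Hence $f$ is Lipschitz near almost every point of $\Omega$, and $\partial f$ is bounded by the integrable function $|\nabla f|+\lambda_f$. Theorems 2.2 and 2.3 give (4.2). □

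**Corollary 4.1.** *Let $n\ge2$, let $A$ be a doubling Young function, and let $\omega$ be a modulus. The following assertions are equivalent.*

(i) *Condition* (1.3) *holds.*

(ii) *Every $f\in X(\mathbb R^n)$ satisfies $\nabla f(x)\in\partial f(x)$ almost everywhere.*

(iii) *The inclusion* (1.2) *holds for every $f\in X(\mathbb R^n)$ and every bounded measurable $\Omega$.*

(iv) *For every $f\in X(\mathbb R^n)$, the set $\{x\mid\partial f(x)\ne\emptyset\}$ has positive measure.*

(v) *Every $f\in X(\mathbb R^n)$ with $\partial f(x)=\{0\}$ almost everywhere is constant.*

**Proof.** Theorem 3.1 gives (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) follow from Definition 2.2. Also (ii) ⇒ (v), since a continuous function on $\mathbb R^n$ with zero weak gradient is constant. If (i) fails, the functions $f$ and $g$ of Theorem 3.2 violate (iv) and (v), respectively. □

When (1.3) fails, even a single-valued Aumann integral may give the wrong answer. The function $g$ of Theorem 3.2 satisfies
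$$\int_Q\partial g\,dx=\{0\},\qquad\text{whereas}\qquad\int_Q\nabla g\,dx=e_n.$$

**Remark 4.1.** For $n=1$, the indefinite integral of any integrable function is differentiable almost everywhere, so (3.2) holds automatically. The remaining arguments for Theorems 3.1 and 4.1 apply unchanged. Thus (1.1) and its equality criterion hold for every absolutely continuous function on $[a,b]$.
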